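# A Maximum Principle Proof of Scalability for Multiplex Networks with Delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Xie and Russo showed that multiplex integral control lets a nonlinear network with bounded delays reject polynomial disturbances, with a bound on the effect of residual disturbances that is uniform in the number of agents. Their conditions are that the couplings vanish on the desired solution and that the delay-free Jacobian is block diagonally dominant, by a margin exceeding the size of the delayed Jacobian. We give a short, self-contained proof of this result, with the same gain and convergence rate. The proof looks only at the agent and the time at which the error exceeds the claimed bound by the largest amount. It needs neither Halanay's inequality nor estimates for structured matrix measures. Under the corresponding conditions, it also covers heterogeneous delays and agent-dependent margins.

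**INDEX TERMS** Disturbance propagation, maximum principle, multiplex networks, scalability, time delays

## I. INTRODUCTION

A stable network can still amplify a local disturbance more and more as agents are added. Protocols for large networks should therefore: (i) cancel the disturbances whose form is known; (ii) keep the effect of the others below a level that does not depend on the network size. Xie and Russo formalised these requirements as *scalability*, and gave sufficient conditions for it in nonlinear networks with bounded delays [1, Proposition 1]. We show that their result follows from an elementary maximum principle argument.

### A. RELATED WORKS

We first review the existing proofs and then the classical ideas on which ours draws.

*Network scalability and disturbance rejection.* For delay-free systems, bounds uniform in the network size have been obtained from contraction [5], from contraction with integral action [6], and from Lyapunov functions [7], [8]. Delays are treated in [2], ramp rejection is added in [3], and polynomials of any degree are handled in [1]. Heterogeneous delays are studied in [4]. The proofs in [1]–[4] share four steps:

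1. the error dynamics is put in linear form by integrating Jacobians along segments [9];
2. the Dini derivative of a structured norm of the network error is estimated;
3. the measure and norm of the resulting network matrices are bounded through the hierarchical result of [10];
4. the resulting delay differential inequality is solved with the generalised Halanay inequality of [11].

*Comparison arguments and supporting functionals.* Bounding a delayed term at a time when the present state is extremal is Razumikhin's idea [12]. Exponential barriers go back to Halanay [13]; see [14] for comparison criteria for systems. Such arguments usually perturb the barrier, locate a first contact and pass to a limit. A careful recent example is [15], which, as we do, obtains its contradiction on an interval to the left of the critical time. Working at a positive maximum instead of a first contact is the familiar device of the weak maximum principle [16]. The relation between supporting functionals and matrix measures is due to Lumer [17], and is developed for contraction theory in [18].

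*Summary.* These devices are classical, and the error coordinates we use are those of [1]. What we add is a way of combining them that makes the four steps above unnecessary.

### B. STATEMENT OF CONTRIBUTIONS

**(i)** We prove [1, Proposition 1] under its conditions C1–C3, for every $p$-norm, polynomial degree and topology, with unchanged constants. At the point of largest excess over the bound, one agent has an error at least as large as every other. Only its row of C2 and C3 is needed, tested in one fixed direction. The problem is then scalar, and the mean value theorem settles it. No network matrix is formed and no delay inequality has to be solved.

**(ii)** Because a single agent is involved, the same argument allows heterogeneous bounded delays, with C3 summed over the delays. It also allows the constants in C2 and C3 to vary between agents, subject to common margins.

Section II fixes notation and Section III recalls the model. The results are stated in Section IV, and Section V concludes. The proofs are in the Appendix.

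## II. MATHEMATICAL PRELIMINARIES

A norm $|\cdot|$ on a finite-dimensional real space induces a matrix norm $\|\cdot\|$ and a matrix measure $\mu(A):=\lim_{h\to0^+}(\|I+hA\|-1)/h$. A subscript $p\in[1,\infty]$ indicates the $p$-norm, and $\|w\|_{\mathcal L^p_\infty}:=\sup_t|w(t)|_p$. Vectors are stacked with $\operatorname{col}(\cdot)$.

A ball has a supporting hyperplane at each boundary point. Thus, for each $v\neq0$, there is a linear functional $\ell$ with

$$\ell(v)=|v|,\qquad \ell(z)\le|z|\quad\text{for all }z. \tag{1}$$

We say that $\ell$ *supports* $v$. For $h>0$ we have $|v|+h\,\ell(Av)=\ell((I+hA)v)\le\|I+hA\|\,|v|$. Subtracting $|v|$, dividing by $h$ and letting $h\to0^+$ gives

$$\ell(Av)\le\mu(A)\,|v|. \tag{2}$$

## III. THE SET-UP

The model is that of [1]. For $t\ge t_0$, agents $i=1,\dots,N$ have states $x_i\in\mathbb R^n$ and dynamics

$$\dot x_i=f_i(x_i,t)+u_i(t)+\bar d_i(t)+w_i(t). \tag{3}$$

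Here $f_i$ is smooth, $\bar d_i(t)=\sum_{k=0}^{m-1}\bar d_{i,k}t^k$ is the polynomial disturbance, and the residual disturbance $w_i$ is piecewise continuous.

### A. MULTIPLEX ARCHITECTURE

The protocol has $m$ layers of integral action:

$$\begin{aligned}
u_i&=h_{i,0}+h^{(\tau)}_{i,0}+r_{i,1},\\
\dot r_{i,k}&=h_{i,k}+h^{(\tau)}_{i,k}+r_{i,k+1},\qquad k=1,\dots,m,
\end{aligned}\tag{4}$$

with $r_{i,m+1}:=0$. Let $x=\operatorname{col}(x_1,\dots,x_N)$ and let $x_l$ be the reference signal from the leaders, if any. The smooth couplings $h_{i,k}$ are evaluated at $(x(t),x_l(t),t)$. The smooth couplings $h^{(\tau)}_{i,k}$ are evaluated at $(x(t-\tau(t)),x_l(t-\tau(t)),t)$, where $0\le\tau(t)\le\tau_{\max}$. The topology determines which $x_j$ each coupling depends on. The initial data for $x_i$ and $r_{i,k}$ are continuous on $\mathcal I_0:=[t_0-\tau_{\max},t_0]$.

We use the usual conventions, which [1] leaves implicit. Solutions are continuous, are locally absolutely continuous for $t\ge t_0$, and satisfy the equations almost everywhere. The delay need not be continuous. The reference is bounded on bounded intervals, although even this can be dropped (Remark 4).

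### B. NETWORK SCALABILITY AND CONTROL GOAL

The desired solution $x^*$ satisfies $\dot x_i^*=f_i(x_i^*,t)$ and equals $x^*(t_0)$ on $\mathcal I_0$. We measure the initial deviation by

$$X_0:=\max_i\sup_{s\in\mathcal I_0}|x_i(s)-x_i^*(s)|_p,\qquad
R_0:=\max_i\sup_{s\in\mathcal I_0}\sum_{k=1}^m\big|r_{i,k}(s)+\bar d_i^{(k-1)}(s)\big|_p .$$

**Definition 1** ([1]). The network (3)–(4) is *$\mathcal L^p_\infty$-Input-to-State Scalable* if there are $\alpha,\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$, independent of $N$, such that for all initial data and all $t\ge t_0$,

$$\max_i|x_i(t)-x_i^*(t)|_p\le\alpha(X_0,t-t_0)+\beta(R_0,t-t_0)+\gamma\big(\max_i\|w_i\|_{\mathcal L^p_\infty}\big).$$

### C. RUNNING EXAMPLE: MULTI-ROBOT FORMATION CONTROL

In the formation problem of [1], $n=m=p=2$, $x_i$ is the hand position of robot $i$, and $f_i=\dot x_l(t)$. The couplings are

$$h_{i,k}=c_k(x_l-x_i-\Delta_{li}),\qquad
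h^{(\tau)}_{i,k}=c_k^{(\tau)}\sum_{j\in\mathcal N_i}\tanh\!\big(c_\psi(x_j-x_i-\Delta_{ji})\big).$$

The offsets $\Delta_{li}=x_l-x_i^*$ and $\Delta_{ji}=x_j^*-x_i^*$ are constant, and each neighbour set $\mathcal N_i$ has at most $\bar N$ elements.

## IV. MAIN METHODOLOGICAL RESULTS

We state the result of Xie and Russo, then the extension given by our proof, and finally return to the example.

### A. SUFFICIENT CONDITIONS FOR SCALABILITY

Stack the couplings as

$$H_i:=\operatorname{col}(f_i+h_{i,0},h_{i,1},\dots,h_{i,m}),\qquad H_i^{(\tau)}:=\operatorname{col}(h^{(\tau)}_{i,0},\dots,h^{(\tau)}_{i,m}).$$

On $\mathbb R^{n(m+1)}$, let $P:=[I_n\ 0\ \cdots\ 0]$, and let $S$ have $I_n$ on the block superdiagonal and zeros elsewhere. The Jacobian blocks of [1] are

$$\bar A_{ii}=S+\frac{\partial H_i}{\partial x_i}P,\qquad
\bar A_{ij}=\frac{\partial H_i}{\partial x_j}P\quad(j\ne i),\qquad
\bar B_{ij}=\frac{\partial H_i^{(\tau)}}{\partial x_j}P .$$

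Let $\bar T$ be block upper bidiagonal, with diagonal blocks $I_n$ and superdiagonal blocks $\alpha_1I_n,\dots,\alpha_mI_n$, where $\alpha_k\in\mathbb R$. Set $\kappa_p(\bar T):=\|\bar T\|_p\|\bar T^{-1}\|_p$. The quantities $\bar T$, $\tau_{\max}$, $\bar\sigma$ and $\underline\sigma$ do not depend on $N$.

**Proposition 1** (Xie and Russo [1]). *Let $0\le\underline\sigma<\bar\sigma<\infty$. Suppose that, for all $i$ and all $t\ge t_0$:*

- **C1** *every $h_{i,k}$ and $h^{(\tau)}_{i,k}$ in (4) vanishes when $x(\cdot)=x^*(\cdot)$;*
- **C2** *$\mu_p(\bar T\bar A_{ii}\bar T^{-1})+\sum_{j\ne i}\|\bar T\bar A_{ij}\bar T^{-1}\|_p\le-\bar\sigma$ for all $x$ and $x_l$;*
- **C3** *$\sum_j\|\bar T\bar B_{ij}\bar T^{-1}\|_p\le\underline\sigma$ for all $x$ and $x_l$.*

*Then (3)–(4) is $\mathcal L^p_\infty$-Input-to-State Scalable. More precisely, for all $N$ and $t\ge t_0$,*

$$\max_i|x_i(t)-x_i^*(t)|_p\le\kappa_p(\bar T)\left[(X_0+R_0)\exp(-\lambda(t-t_0))+\frac{\max_i\|w_i\|_{\mathcal L^p_\infty}}{\bar\sigma-\underline\sigma}\right], \tag{5}$$

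*where $\lambda>0$ is the unique root of*

$$\lambda-\bar\sigma+\underline\sigma\exp(\lambda\tau_{\max})=0. \tag{6}$$

See Appendix A for the proof.

**Remark 1.** Estimate (5) is exactly the one in [1], where the derivatives in $R_0$ are written out as

$$\bar d_i^{(k-1)}(s)=\sum_{q=0}^{m-k}\frac{(m-1-q)!}{(m-k-q)!}\,\bar d_{i,m-1-q}\,s^{m-k-q}.$$

The root $\lambda$ exists and is unique because the left side of (6) is negative at $0$ and increases strictly to $+\infty$. The proof bounds both $x$ and $r$ on any interval of existence, so there is no finite escape time.

**Remark 2.** The idea of the proof is as follows. Suppose the largest excess of any agent's error over its bound is $\delta>0$. Relative to the bound, C2 pulls that agent back at rate $\bar\sigma\delta$. No earlier excess is larger than $\delta$, so by C3 the delayed terms push it out at rate at most $\underline\sigma\delta$. The excess is therefore decreasing, and must have been larger just before.

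For the extension, let $H_i^{(\tau)}$ depend smoothly on finitely many delayed states $x(t-\tau_{i,q}(t))$ and references $x_l(t-\tau_{i,q}(t))$, with $0\le\tau_{i,q}(t)\le\tau_{\max}$. Define $\bar B_{ij}^q$ like $\bar B_{ij}$, differentiating with respect to the $q$-th delayed copy of $x_j$.

**Proposition 2.** *In this setting, assume C1, assume C2 with $\bar\sigma_i$ in place of $\bar\sigma$, and assume that*

$$\sum_{q,j}\|\bar T\bar B^q_{ij}\bar T^{-1}\|_p\le\underline\sigma_i$$

*for all $i$ and all values of the arguments. Suppose that $\sigma,\lambda>0$ are independent of $N$ and satisfy, for every $i$,*

$$\bar\sigma_i-\underline\sigma_i\ge\sigma,\qquad \lambda-\bar\sigma_i+\underline\sigma_i\exp(\lambda\tau_{\max})\le0 .$$

*Then (5) holds with this $\lambda$ and with $\sigma$ in place of $\bar\sigma-\underline\sigma$.*

See Appendix B for the proof.

**Remark 3.** Scalability under heterogeneous delays is listed as future work in [1] and [4]. However, the summed form of C3 already appears in [4], together with a closely related stability estimate. Proposition 2 differs in comparing the two constants agent by agent: it does not require $\max_i\underline\sigma_i<\min_i\bar\sigma_i$.

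### B. RUNNING EXAMPLE: MULTI-ROBOT FORMATION CONTROL (CONTINUED)

Let $\tilde B:=c_\psi\operatorname{col}(c_0^{(\tau)}I_2,c_1^{(\tau)}I_2,c_2^{(\tau)}I_2)P$. The design constraints in [1] impose C2 and $\|\bar T\tilde B\bar T^{-1}\|_2\le\underline\sigma/(2\bar N)$, with $\underline\sigma<\bar\sigma$. Now give each link its own delay $\tau_{ij}(t)\in[0,\tau_{\max}]$, applied to both positions in its $\tanh$ term.

Condition C1 still holds because the offsets are constant, and C2 is unaffected. Each link contributes two blocks $\pm\tilde B(I_3\otimes D)$, where $D$ is diagonal with entries in $[0,1]$. Since $I_3\otimes D$ commutes with $\bar T$, the sum in Proposition 2 is at most $2\bar N\|\bar T\tilde B\bar T^{-1}\|_2\le\underline\sigma$. Any gains that satisfy these constraints therefore retain the bound (5) under link-dependent delays.

## V. CONCLUSIONS AND FUTURE WORK

We derived the scalability estimate of [1] from C1–C3 by examining one agent, in one direction, near one time. The proof also shows that the dominance condition can be checked separately for each agent and that the delays matter only through their upper bound. It would be interesting to find an equally short argument for delay-dependent conditions, under which delayed couplings may help to stabilise the network.

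## APPENDIX

### A. PROOF OF PROPOSITION 1

On $\mathbb R^{n(m+1)}$ we use the norm $|z|:=|\bar Tz|_p$. Then $\|A\|=\|\bar TA\bar T^{-1}\|_p$ and $\mu(A)=\mu_p(\bar TA\bar T^{-1})$, which are the quantities in C2 and C3.

*The error.* As in [1], put

$$e_i:=\operatorname{col}\big(x_i-x_i^*,\ r_{i,1}+\bar d_i,\ \dots,\ r_{i,m}+\bar d_i^{(m-1)}\big),\qquad e:=\operatorname{col}(e_1,\dots,e_N).$$

By (3), (4), C1 and $\bar d_i^{(m)}=0$,

$$\dot e_i(s)=F_i(e(s),s)+G_i(e(s-\tau(s)),s)+P^{\mathsf T}w_i(s), \tag{7}$$

where, with $P$ applied to each agent's block of $z$,

$$\begin{aligned}
F_i(z,s)&:=Sz_i+H_i(x^*(s)+Pz,x_l(s),s)-H_i(x^*(s),x_l(s),s),\\
G_i(z,s)&:=H_i^{(\tau)}\big(x^*(s-\tau(s))+Pz,\ x_l(s-\tau(s)),\ s\big).
\end{aligned}$$

Both maps vanish at $z=0$. Their derivatives with respect to $z_j$ are $\bar A_{ij}$ and $\bar B_{ij}$.

*The bound.* Let $W:=\|\bar T\|_p\max_i\|w_i\|_{\mathcal L^p_\infty}$, which we may assume finite, and define

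$$b(s):=\|\bar T\|_p(X_0+R_0)\exp(-\lambda(s-t_0))+\frac{W}{\bar\sigma-\underline\sigma}.$$

The function $b$ is nonincreasing, and (6) gives

$$\dot b(s)=-\bar\sigma\,b(s)+\underline\sigma\,b(s-\tau_{\max})+W. \tag{8}$$

Since $|x_j-x_j^*|_p\le|e_j|_p\le\|\bar T^{-1}\|_p|e_j|$, it suffices to prove that $|e_j(s)|\le b(s)$ for all $j$ and $s$. On $\mathcal I_0$ this holds by the triangle inequality.

*The maximum.* Suppose that it fails at some time $t_1>t_0$. Then

$$\delta:=\max_j\ \max_{t_0-\tau_{\max}\le s\le t_1}\big(|e_j(s)|-b(s)\big)>0,$$

and the maximum is attained by an agent $i$ at a time $t>t_0$. Put $v:=e(t)$, so that $|v_j|\le|v_i|=b(t)+\delta$ for all $j$. Let $\ell$ support $v_i$. By (1), the scalar function $\varphi(s):=\ell(e_i(s))-b(s)$ satisfies

$$\varphi(s)\le\delta=\varphi(t)\qquad\text{for }t_0\le s\le t. \tag{9}$$

Fix $s\in[t_0,t]$ and apply the mean value theorem to the real function $\rho\mapsto\ell(F_i(\rho v,s))$ on $[0,1]$. With all blocks evaluated at the same intermediate point, (1), (2) and C2 give

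$$\ell(F_i(v,s))=\sum_j\ell(\bar A_{ij}v_j)\le\Big(\mu(\bar A_{ii})+\sum_{j\ne i}\|\bar A_{ij}\|\Big)|v_i|\le-\bar\sigma\,(b(t)+\delta). \tag{10}$$

The delayed error $z:=e(s-\tau(s))$ satisfies $|z_j|\le b(s-\tau_{\max})+\delta$ for all $j$. Hence the mean value theorem, (1) and C3 give

$$\ell(G_i(z,s))=\sum_j\ell(\bar B_{ij}z_j)\le\underline\sigma\,(b(s-\tau_{\max})+\delta). \tag{11}$$

Also $\ell(P^{\mathsf T}w_i(s))\le W$. As $s\uparrow t$ we have $b(s)\to b(t)$, and $F_i(e(s),s)-F_i(v,s)\to0$ because $H_i$ is uniformly continuous on bounded sets. Apply $\ell$ to (7), use (10) and (11), and subtract (8). For almost every $s\in(t_0,t)$ this yields

$$\dot\varphi(s)\le-(\bar\sigma-\underline\sigma)\,\delta+o(1)\qquad(s\uparrow t). \tag{12}$$

So $\varphi$ is strictly decreasing on an interval ending at $t$, which contradicts (9). This proves (5). Its constants do not depend on $N$, so Definition 1 is satisfied. ∎

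**Remark 4.** Local boundedness of $x_l$ was used only for the $o(1)$ term. To dispense with it, consider the absolutely continuous function $U:=\max_j|e_j|-b$, which satisfies $U\le\delta=U(t)$ on $[t_0,t]$. At almost every $s<t$ near $t$, $U$ is differentiable and (7) holds. At such an $s$, choose $i$ maximising $|e_i(s)|$ and let $\ell$ support $e_i(s)$. Then $\ell(e_i)-b$ touches $U$ from below at $s$, so their derivatives agree there. The computations (10) and (11), now with $v=e(s)$ and $|v_i|=b(s)+U(s)$, give $\dot U(s)\le-\bar\sigma U(s)+\underline\sigma\delta$. This is negative near $t$, which is the same contradiction.

### B. PROOF OF PROPOSITION 2

Define $b$ as above, with $\sigma$ in place of $\bar\sigma-\underline\sigma$. The assumptions on $\sigma$ and $\lambda$ replace (8) by

$$\dot b(s)\ge-\bar\sigma_i\,b(s)+\underline\sigma_i\,b(s-\tau_{\max})+W\qquad\text{for every }i.$$

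If the bound fails, choose $\delta,i,t,\ell$ as before. Then (10) holds with $\bar\sigma_i$. Every delayed block satisfies $|e_j(s-\tau_{i,q}(s))|\le b(s-\tau_{\max})+\delta$. The mean value theorem, applied to all the delayed errors together, therefore gives (11) with $\underline\sigma_i$. Thus (12) holds with $\bar\sigma_i-\underline\sigma_i>0$, again contradicting (9). ∎
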